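# Function-on-Scalar Variable Selection with an Unknown Kernel: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many subjects are needed to identify the significant predictors in a high-dimensional function-on-scalar linear model when the covariance kernels of the coefficient functions and of the errors are unknown. The answer can be far smaller than the number of significant predictors. Suppose that $I_0$ of $I$ Gaussian predictors have Gaussian process coefficients, and together explain at least a fraction $h$ of the variance in every direction. Then exact selection, uniformly over all kernels, becomes possible at

$$N=\Big\{12\,h^{-2}I_0^2\big(\sqrt{\log I}+\sqrt{\log I_0}\big)^2\Big\}^{1/3},$$

and the constant is sharp. This is one case of an exact minimax threshold that covers every decreasing profile of signal strength, errors rougher than the signal, and fixed as well as random coefficient functions. The threshold is attained in polynomial time by a method called FIRS, which uses no kernel. For Matérn-type spectra we also find the optimal order of $N$ among all methods that use the curves only through their inner products.

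## 1 Introduction

Genetic and biomedical studies often record an entire curve for each subject, along with a very large number of scalar predictors. Curves are expensive to collect, and a trait such as growth may be influenced by thousands of variants. A basic question for functional data analysis, FDA, is therefore how few subjects, $N$, suffice to find the $I_0$ significant predictors among $I$ candidates.

Barber et al. (2017) introduced the function-on-scalar lasso, FSL, with error bounds of order $(I_0\log I/N)^{1/2}$. Fan and Reimherr (2017) added adaptive weights, giving AFSL, and proved an oracle property. Parodi and Reimherr (2018) proposed FLAME, in which a user-chosen kernel smooths the estimates. Mirshani and Reimherr (2019) proposed AFSSEN, which separates smoothing from selection and allows $C$-subgaussian errors. For bounded coefficients, their support recovery theorem needs $N\gg I_0^2\log I$. All of these guarantees require at least as many subjects as significant predictors, as they would for a scalar outcome.

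Vector outcomes are known to help. Obozinski et al. (2011) found the threshold of the group lasso, and Jin and Rao (2013) found the information-theoretic threshold for fixed sparsity and outcome dimension. Selection with $N<I_0$ has been studied in signal processing (Pal and Vaidyanathan, 2015; Khanna and Murthy, 2017; Fengler et al., 2021). When each coordinate has its own design, Ramesh et al. (2021) showed that the number of coordinates required is of order $(I_0/N)^2\log I$. These results for $N<I_0$ assume independent, identically distributed coordinates.

The difficulty in FDA is that a curve yields such coordinates only after whitening by its covariance operator, and $N$ curves do not determine that operator. We show that this limitation has an exact price. In the worst case, an outcome with an unknown kernel is worth $N/3$ white coordinates, which gives $N\asymp I_0^{2/3}(\log I)^{1/3}$. We call the method attaining this limit *Functional Inverse Ridge Selection*, FIRS. It regresses each predictor on the curves and adds up the fit along the whole ridge path, indexed by degrees of freedom. A matching lower bound holds for all procedures.

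Several ingredients come from earlier work. Regressing a genotype on its phenotypes is the idea behind MultiPhen (O'Reilly et al., 2012). Lemma 3 is a one-sided deterministic equivalent for ridge regression, of the kind studied by Cheng and Montanari (2024). Our least favorable kernels are motivated by the triangular-group argument of James and Stein (1961). The factor $\sqrt{\log I}+\sqrt{\log I_0}$ is familiar from the sequence model (Butucea et al., 2018).

Section 2 describes the model and the method, and Section 3 states the exact threshold. Section 4 covers computation, Section 5 treats Matérn-type spectra, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Background and Methodology

Let $\mathbb H$ be an infinite-dimensional real separable Hilbert space. Let $K$ and $C$ be trace-class covariance operators on $\mathbb H$, with $K$ injective. They need not commute, and $C=0$ is allowed. A centered random element $\epsilon$ is *$C$-subgaussian* if $\mathrm E e^{\langle f,\epsilon\rangle}\le e^{\langle f,Cf\rangle/2}$ for all $f$. We write $|\cdot|$ for the Euclidean norm and $M+t$ for $M+t\,\mathrm{Id}$.

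The following model is the one from which Mirshani and Reimherr (2019) generate their simulations.

**Assumption 1.** For a set $\mathcal S\subset\{1,\dots,I\}$ of size $I_0$,

$$Y_n=\sum_{i\in\mathcal S}X_{ni}\beta_i^\star+\epsilon_n,\qquad n=1,\dots,N.$$

The entries of the $N\times I$ design $\mathbf X$ are $\mathcal N(0,1)$, the $\beta_i^\star$ are $\mathcal N(0,K)$, the $\epsilon_n$ are $\mathcal N(0,C)$, and all are independent.

Write $X_i$ for the $i$th column of $\mathbf X$. Define $\mathbf Y:\mathbb H\to\mathbb R^N$ by $\mathbf Yf=(\langle Y_n,f\rangle)_n$, and let $W=\mathbf Y\mathbf Y^*$ be the Gram matrix of the curves.

For a nonnegative trace-class operator $M$, put $\mathrm{df}_M(t)=\operatorname{tr}\{M(M+t)^{-1}\}$. For $0<l<\operatorname{rank}M$, let $\kappa_l(M)$ solve $\mathrm{df}_M(t)=l$. An outcome has covariance $\Gamma=I_0K+C$, and we define its *signal degrees of freedom* by

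$$H_{K,C}(l)=\operatorname{tr}\big\{I_0K\,(\Gamma+\kappa_l(\Gamma))^{-1}\big\}\in[0,l].$$

This is the part of the first $l$ degrees of freedom that is due to the predictors. It is a smoothed sum of the $R^2$ values of the first $l$ principal component scores.

A *profile* is a nonzero vector $\eta$ with $1\ge\eta_1\ge\dots\ge\eta_{N-1}\ge0$. Put $H_l=\eta_1+\dots+\eta_l$ and

$$\mathcal C(\eta)=\{(K,C):\ H_{K,C}(l)\ge H_l-1\ \text{ for }1\le l<N\}.$$

This class specifies neither a basis nor a rate of eigenvalue decay. With $D_0=D_N=0$, define

$$D_l=(N-l)H_l,\qquad \psi_a=D_a-D_{a-1},\qquad w_l=\psi_l-\psi_{l+1},\qquad \Psi^2=\sum_{a=1}^N\psi_a^2 .$$

Let $P_l=W(W+\kappa_l(W))^{-1}$. This is the hat matrix of a ridge regression on the curves with exactly $l$ degrees of freedom. FIRS computes

$$T_i=X_i^\top AX_i,\qquad A=\sum_{l=1}^{N-1}w_l\Big(P_l-\frac lN\,\mathrm{Id}\Big),$$

and selects $\hat{\mathcal S}=\{i:T_i>\tau\}$, where

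$$\tau=2\Psi\sqrt{u_I}+2(\psi_1-\psi_N)u_I,\qquad u_I=\log I+2\log\log I .$$

The rule does not involve $K$, $C$ or $I_0$, and it is unchanged when $\eta$ is rescaled. For a constant profile all the weights $w_l$ are equal, so there is nothing to tune.

## 3 Theoretical Properties

All limits are taken as $I_0\to\infty$. The profile and the covariances may vary with $I_0$.

**Assumption 2.**

1. **Number of Predictors.** $I\ge2I_0$ and $\log I\le I_0^{1/5}$.
2. **Number of Subjects.** $2\le N\ll I_0/(\log I_0)^2$.

The first condition allows $I$ to grow faster than any power of $I_0$. The second places us in the regime where least squares is not identifiable even when the support is known. Set

$$\Psi^\star=2I_0\big(\sqrt{\log I}+\sqrt{\log I_0}\big).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\eta$ be any profile, and fix $\varepsilon\in(0,1)$.*

1. *If $\Psi\ge(1+\varepsilon)\Psi^\star$, then FIRS satisfies*
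$$\inf_{\mathcal S}\ \inf_{(K,C)\in\mathcal C(\eta)}P(\hat{\mathcal S}=\mathcal S)\to1.$$
2. *If $\Psi\le(1-\varepsilon)\Psi^\star$, then every selector $\tilde{\mathcal S}(\mathbf X,\mathbf Y)$, even one that knows $I_0$ and $\eta$, satisfies*
$$\inf_{\mathcal S}\ \inf_{(K,C)\in\mathcal C(\eta)}P(\tilde{\mathcal S}=\mathcal S)\to0.$$
3. *Part 1 holds for i.i.d. $C$-subgaussian errors if $1+\varepsilon$ is replaced by a universal constant.*

For $\eta\equiv h$ we have $\psi_a=h(N+1-2a)$ and $\Psi^2=h^2(N^3-N)/3$. This gives the two-thirds law.

**Corollary 1.** *Let Assumptions 1 and 2 hold and fix $h\in(0,1]$. Consider all pairs $(K,C)$ with $I_0K\succeq h\Gamma$, and put*

$$N^\star=\Big\{12\,h^{-2}I_0^2\big(\sqrt{\log I}+\sqrt{\log I_0}\big)^2\Big\}^{1/3}.$$

*If $N\ge(1+\varepsilon)N^\star$, then FIRS with equal weights recovers $\mathcal S$ with probability tending to one, uniformly over these pairs. If $N\le(1-\varepsilon)N^\star$, the worst-case recovery probability of every selector tends to zero.*

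The upper bound holds however smooth the kernel is. The lower bound holds even without noise, and is then caused entirely by not knowing the kernel. To see this, suppose $C=0$ and the eigenpairs $(\theta_j,v_j)$ of $K$ are known. Averaging $\langle Y_1,v_j\rangle^2/\theta_j$ over $j$ returns $\sum_{i\in\mathcal S}X_{1i}^2$, which almost surely identifies $\mathcal S$ from a single subject.

The threshold also applies to fixed coefficient functions. The relevant size of $\beta_i^\star$ is then a regularized Cameron–Martin norm, taken with respect to everything else in the outcome.

**Assumption 3 (Minimum Signal).** The functions $\beta_i^\star$, $i\in\mathcal S$, are linearly independent. With $\Gamma_i=C+\sum_{k\in\mathcal S\setminus i}\beta_k^\star\otimes\beta_k^\star$,

$$I_0\big\langle\beta_i^\star,(\Gamma_i+\kappa_l(\Gamma_i))^{-1}\beta_i^\star\big\rangle\ge\big\{1-(\log I_0)^{-1/4}\big\}H_l$$

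for all $i\in\mathcal S$ and all $l<N$ with $H_l\ge(\log I_0)^2$.

**Theorem 2.** *All three parts of Theorem 1 hold for deterministic coefficient functions, with the infima taken over all $(\mathcal S,\boldsymbol\beta^\star,C)$ that satisfy Assumption 3.*

The form of the threshold has a simple interpretation. For a null predictor, the path $l\mapsto X_i^\top(P_l-l/N)X_i$ has covariance at most $2\{\min(l,k)-lk/N\}$, which is that of a Brownian bridge. For a significant predictor the path acquires a drift of at least about $D_l/I_0$. The quantity $\Psi/I_0$ is the Cameron–Martin norm of this drift with respect to the bridge.

## 4 Implementation

FIRS needs one eigendecomposition of $W$. Each $\kappa_l(W)$ is the root of a monotone scalar equation, and $A$ has the same eigenvectors as $W$. Apart from forming $W$ and finding these roots, the cost is $O(N^3+N^2I)$.

False selections are controlled in finite samples. Whatever the coefficient functions and the errors are,

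$$P(\hat{\mathcal S}\not\subset\mathcal S)\le(\log I)^{-2},\tag{1}$$

provided $W$ is invertible and the null columns are standard Gaussian and independent of $\mathbf Y$.

If no profile is known, one can run FIRS with the step profiles $\eta^{(k)}_l=\mathbf 1\{l\le k\}$ for $k=1,2,4,\ldots$ below $N$, and take the union of the selected sets. We call this *scanned FIRS*. By (1), its probability of a false selection is $O(1/\log I)$.

## 5 Matérn-Type Settings

The lower bound in Theorem 1 uses kernels whose eigenvalues decay extremely fast. We now show that the exponent $2/3$ also arises for ordinary kernels. Call a selector *kernel-free* if it is a function of $(\mathbf X,W)$. FSL, AFSL and FIRS are kernel-free, as are methods based on sample principal component scores.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\log I=I_0^{o(1)}$. Let $K$ and $C$ be fixed, with common eigenfunctions and eigenvalues $\theta_j\asymp j^{-b-g}$ and $\sigma_j\asymp j^{-b}$, where $b>1$ and $g>0$. Put*

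$$N^\circ=\max\Big\{I_0^{2/3}(\log I)^{1/3},\ I_0^{1-1/(2g)}(\log I)^{1/2}\Big\}.$$

*There are constants $0<c_0<c_1$, depending on $K$ and $C$, such that the following hold.*

1. *If $N\ge c_1N^\circ$, scanned FIRS recovers $\mathcal S$ with probability tending to one. This remains true for $C$-subgaussian errors.*
2. *If $N\le c_0N^\circ$ and $\mathcal S$ is uniformly distributed, then for large $I_0$ every kernel-free selector fails with probability at least $1/2$, even if it is designed for this particular pair $(K,C)$.*

### 5.1 Rough Setting

When $g<3/2$, the coefficients are not much smoother than the errors. The optimal order is then $I_0^{2/3}(\log I)^{1/3}$, whatever the values of $b$ and $g$.

### 5.2 Smooth Setting

When $g\ge3/2$, the second term dominates, because only about $I_0^{1/g}$ principal components carry signal. Mirshani and Reimherr (2019) simulate Matérn errors of smoothness $3/2$ and coefficients of smoothness $5/2$ or $7/2$. The periodic versions of these processes have $g=2$ and $g=4$, so the optimal orders are $I_0^{3/4}\sqrt{\log I}$ and $I_0^{7/8}\sqrt{\log I}$.

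## 6 Conclusion

We have found the exact minimax threshold for function-on-scalar variable selection with unknown covariances, in the regime with fewer subjects than significant predictors. A sum along one ridge path attains it.

The theory assumes independent Gaussian predictors and fully observed curves. The constant is sharp for Gaussian errors over the classes of Section 3. For subgaussian errors, and for an individual Matérn pair, we have determined only the order. Correlated designs remain open.

## Supplementary Material

Throughout, $s=I_0$, $L=\log I$ and $m=\Psi^2/s$. We first give six lemmas and then prove the theorems.

**Lemma 1.** *Let $x$ have independent standard normal coordinates and let $M$ be symmetric and trace class. For either sign,*

$$P\big\{\pm(x^\top Mx-\operatorname{tr}M)>2\|M\|_F\sqrt u+2\|M\|_{op}u\big\}\le e^{-u}.$$

*If $u\to\infty$ and $\|M\|_{op}\sqrt u\ll\|M\|_F$, then*

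$$P\big\{\pm(x^\top Mx-\operatorname{tr}M)>2\|M\|_F\sqrt u\big\}=e^{-(1+o(1))u}.$$

*Proof.* The first bound is Example 2.12 of Boucheron et al. (2013). For the second, the log moment generating function of $\sqrt u\,(x^\top Mx-\operatorname{tr}M)/\|M\|_F$ at any fixed $\lambda$ is $(1+o(1))\lambda^2u$. The Gärtner–Ellis theorem gives the claim. ∎

**Lemma 2.** *We have $w_l\ge0$ and $\sum_lw_l=\psi_1-\psi_N\le2N$. Moreover:*

- *(a) $\sum_lw_lD_l=\Psi^2$.*
- *(b) $\operatorname{tr}A=0$, $\|A\|_{op}\le\psi_1-\psi_N$ and $\|A\|_F\le\Psi$.*
- *(c) $N|\eta|/9\le\Psi\le N^{3/2}$.*
- *(d) $\sum_{l>(1-\varepsilon_1)N}w_lD_l\le324\,\varepsilon_1^2\Psi^2$ for $0<\varepsilon_1\le1/2$.*

*Proof.* The sequence $\psi_a=(N-a)\eta_a-H_{a-1}$ is nonincreasing, sums to zero, and satisfies $|\psi_a|\le N$. This gives the first claims and the upper bound in (c). Summation by parts gives (a).

For (b), use $0\preceq P_l\preceq\mathrm{Id}$ and $\operatorname{tr}P_l=l$. These give the first two statements and $\operatorname{tr}(P_lP_k)\le\min(l,k)$. Since $\psi_a=\sum_lw_l(\mathbf 1\{a\le l\}-l/N)$,

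$$\|A\|_F^2\le\sum_{l,k}w_lw_k\{\min(l,k)-lk/N\}=\Psi^2 .$$

For (c), let $a\le N/2$. Then $H_{a-1}=D_{a-1}/(N-a+1)\le2\Psi/\sqrt N$, so $\eta_a\le(2/N)(|\psi_a|+2\Psi/\sqrt N)$. These entries have Euclidean norm at most $6\Psi/N$. By monotonicity they carry at least half of $|\eta|^2$.

For (d), let $k$ be the first index in the sum. Then $\sum_{l\ge k}w_l=\psi_k-\psi_N\le2(N-k)\eta_k\le4\varepsilon_1H_{N-1}$, and $D_l\le\varepsilon_1NH_{N-1}$ for $l\ge k$. Finally, $NH_{N-1}^2\le N^2|\eta|^2\le81\Psi^2$. ∎

Lemmas 1 and 2(b), applied conditionally on $\mathbf Y$, prove (1).

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be i.i.d. $\mathcal N(0,\Gamma_0)$, with $\mathbf Z\mathbf Z^*$ almost surely invertible. Fix $\varepsilon_1>0$, let $1\le u\ll l\le(1-\varepsilon_1)N$, and put*

$$d=\lfloor l-4\sqrt{lu}\rfloor,\qquad R=\big(\mathbf Z^*\mathbf Z+\kappa_{l-1}(\mathbf Z\mathbf Z^*)\big)^{-1}.$$

*For each fixed $\beta\in\mathbb H$, with probability $1-O(e^{-u})$,*

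$$\langle\beta,R\beta\rangle\ge\frac{1-o(1)}{N-l}\,\big\langle\beta,(\Gamma_0+\kappa_d(\Gamma_0))^{-1}\beta\big\rangle ,$$

*uniformly in $\Gamma_0$ and $\beta$. If the $Z_n$ are only $\Gamma_0$-subgaussian, the same holds with $N$ in place of $N-l$.*

*Proof.* Write $\kappa=\kappa_d(\Gamma_0)$, $Q=(\Gamma_0+\kappa)^{-1}$ and $\rho=\langle\beta,Q\beta\rangle$. Let $n_*=N-d+9\sqrt{Nu}=(1+o(1))(N-l)$ and $t=n_*\kappa$.

We first show that $\kappa_{l-1}(\mathbf Z\mathbf Z^*)\le t$. Write $\mathbf Z\mathbf Z^*=\sum_j\gamma_jz_jz_j^\top$, where the $\gamma_j$ are the eigenvalues of $\Gamma_0$ and the $z_j$ are independent standard Gaussian vectors. Let $F=\mathrm{df}_{\mathbf Z\mathbf Z^*}(t)$. By the Sherman–Morrison formula,

$$F=\sum_j\frac{\gamma_jq_j}{t+\gamma_jq_j},\qquad q_j=t\,z_j^\top\Big(\sum_{k\ne j}\gamma_kz_kz_k^\top+t\Big)^{-1}z_j .$$

Interlacing gives $\mathrm Eq_j\le N-\mathrm EF+1$. If $\mathrm EF>d$, then $\mathrm Eq_j\le n_*$, and Jensen's inequality gives $\mathrm EF\le\mathrm{df}_{\Gamma_0}(\kappa)=d$, a contradiction. Hence $\mathrm EF\le d$.

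Let $R_n=(\sum_{n'\ne n}Z_{n'}\otimes Z_{n'}+t)^{-1}$. Deleting $Z_n$ lowers $F$ by $t\langle Z_n,R_n^2Z_n\rangle/(1+\langle Z_n,R_nZ_n\rangle)$. This is at most the $n$th diagonal entry of the hat matrix. The decrements therefore lie in $[0,1]$ and sum to at most $F$, so $F$ is self-bounding. By Theorem 6.12 of Boucheron et al. (2013),

$$F\le d+\sqrt{2du}+2u/3\le l-1$$

with probability at least $1-e^{-u}$. On this event $R\succeq(\mathbf Z^*\mathbf Z+t)^{-1}$.

Next, quadratic duality gives

$$\langle\beta,(\mathbf Z^*\mathbf Z+t)^{-1}\beta\rangle=\min_{v\in\mathbb R^N}\max_{f\in\mathbb H}\big\{|v|^2+2v^\top\mathbf Zf+2\langle\beta,f\rangle-t\|f\|^2\big\}.$$

Form an auxiliary problem by replacing $v^\top\mathbf Zf$ with $|v|\langle G,f\rangle+\|\Gamma_0^{1/2}f\|\,z^\top v$, where $G\sim\mathcal N(0,\Gamma_0)$ and $z\sim\mathcal N(0,\mathrm{Id})$ are independent. The Gaussian min-max theorem (Gordon, 1985; Thrampoulidis et al., 2015) states that the probability that the original value is below a given level is at most twice the probability that the auxiliary value does not exceed that level. We apply it with $v$ in a ball containing the minimizer, and $f$ in finite-dimensional balls whose union is dense in $\mathbb H$.

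With $r=|v|$, we have $2\|\Gamma_0^{1/2}f\|z^\top v\ge-r^2|z|^2/n_*-n_*\langle f,\Gamma_0f\rangle$. Maximizing over $f$ shows that the auxiliary value is at least

$$\frac1{n_*}\min_r\Big\{\rho+2r\langle\beta,QG\rangle+r^2\big(n_*-|z|^2+\langle G,QG\rangle\big)\Big\}.$$

With probability $1-O(e^{-u})$ we have $|z|^2\le N+4\sqrt{Nu}$, $\langle G,QG\rangle\ge d-4\sqrt{Nu}$ and $\langle\beta,QG\rangle^2\le2u\rho$. The last display is then at least $(1-2\sqrt{u/N})\rho/n_*$. This proves the Gaussian case.

In the subgaussian case take $n_*=N+4\sqrt{Nu}$. The map $M\mapsto\mathrm{df}_M(t)$ is concave and increasing, so again $\mathrm EF\le d$, and the self-bounding argument is unchanged. For $f=Q\beta$, the inequality of Hsu et al. (2012) gives $|\mathbf Zf|^2\le(N+2\sqrt{Nu}+2u)\langle f,\Gamma_0f\rangle$ with probability at least $1-e^{-u}$. By Cauchy–Schwarz,

$$\langle\beta,(\mathbf Z^*\mathbf Z+t)^{-1}\beta\rangle\ge\frac{\rho^2}{|\mathbf Zf|^2+t\|f\|^2}\ge\frac\rho{n_*}.\qquad∎$$

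**Lemma 4.** *Under Assumptions 1 and 2, the coefficients satisfy Assumption 3 with probability tending to one, uniformly over $\mathcal C(\eta)$.*

*Proof.* Linear independence holds almost surely. Fix $i$ and $l$ with $H_l\ge\log^2s$. Put $u=3\log s$, $\kappa=\kappa_{l-1}(\Gamma)$ and $Q=(\Gamma+\kappa)^{-1}$. The operator $K^{1/2}QK^{1/2}$ has norm at most $1/s$ and trace between $(H_l-2)/s$ and $N/s$. Each of the three uses of Lemma 1 below fails with probability at most $s^{-3}$.

By concavity,

$$\mathrm{df}_{\Gamma_i}(\kappa)\le l-1+\operatorname{tr}\{\kappa Q^2(\Gamma_i-\Gamma)\}.$$

The last term has nonpositive mean, and $\kappa Q^2\preceq Q$. By Lemma 1 it is at most $2\sqrt{Nu/s}+2u/s\le1$. Thus $\kappa_l(\Gamma_i)\le\kappa$.

Lemma 1 also gives $\rho:=\langle\beta_i^\star,Q\beta_i^\star\rangle\ge\{1-O((\log s)^{-1/2})\}H_l/s$. Applied conditionally on $f=Q\beta_i^\star$, it gives $\langle f,(\Gamma_i+\kappa)f\rangle\le(1+4\sqrt{u/s})\rho$. By Cauchy–Schwarz,

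$$\langle\beta_i^\star,(\Gamma_i+\kappa)^{-1}\beta_i^\star\rangle\ge\rho/(1+4\sqrt{u/s}).$$

A union bound over at most $s^2$ pairs $(i,l)$ completes the proof. ∎

The lower bound uses a simpler experiment. Extend the profile by setting $\eta_j=\eta_1$ for $j\ge N$. For a set $\mathcal T$ of predictors, put $\Delta_{\mathcal T}=s^{-1}\sum_{i\in\mathcal T}X_iX_i^\top-\mathrm{Id}$. Draw $\mathcal S$ uniformly and, given $(\mathcal S,\mathbf X)$, draw independent vectors

$$y_j\sim\mathcal N(0,\mathrm{Id}+\eta_j\Delta_{\mathcal S})\quad\text{in }\mathbb R^N .$$

Write $(y_1,\dots,y_N)=UB$, with $U$ orthogonal and $B$ upper triangular with positive diagonal. In the *flag experiment*, only $(\mathbf X,U)$ is observed.

**Lemma 5.** *The worst-case recovery probability of any selector over $\mathcal C(\eta)$ is at most the optimal recovery probability in the flag experiment.*

*Proof.* Here $N$, $I$ and $s$ are fixed. We construct a prior on $(K,C)$, independent of $(\mathcal S,\mathbf X)$.

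Let $\zeta_1,\zeta_2,\dots$ be i.i.d. $\mathcal N(0,K_0)$, with $K_0$ injective. Let $\Xi$ be a standard Gaussian $N\times N$ matrix, and let $\upsilon_1,\dots,\upsilon_N$ be uniform on $[0,1]$, all independent. For parameters $M,\iota>0$, define

$$\lambda_j=e^{M(\upsilon_j-2j)},\quad \xi_j=\sum_{k\le N}\Xi_{jk}\zeta_k\quad(j\le N);\qquad\lambda_j=\iota2^{-j},\quad\xi_j=\zeta_j\quad(j>N),$$

$$sK=\sum_j\eta_j\lambda_j^2\,\xi_j\otimes\xi_j,\qquad C=\sum_j(1-\eta_j)\lambda_j^2\,\xi_j\otimes\xi_j .$$

Almost surely both operators are trace class and $K$ is injective. We take $M$ large, and then $\iota$ small.

*The prior concentrates on $\mathcal C(\eta)$.* Let $\pi_j(t)=\lambda_j^2\langle\xi_j,(\Gamma+t)^{-1}\xi_j\rangle\in[0,1]$. At $t=\kappa_l(\Gamma)$ we have $\sum_j\pi_j=l$ and $H_{K,C}(l)=\sum_j\eta_j\pi_j$.

Now take $t=\lambda_l\lambda_{l+1}$. Then $\sum_{j>l}\pi_j\le\sum_{j>l}\lambda_j^2\|\xi_j\|^2/t\to0$. For $j\le l$, choose $f$ with $\langle f,\xi_k\rangle=\mathbf 1\{k=j\}$ for $k\le N$. Cauchy–Schwarz gives $\pi_j\ge\lambda_j^2/\langle f,(\Gamma+t)f\rangle\to1$.

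All the $\pi_j$ decrease in $t$. Moving $t$ to $\kappa_l(\Gamma)$ therefore changes them by a total of $|l-\sum_j\pi_j(t)|\to0$. Hence $H_{K,C}(l)\to H_l$ for every $l<N$.

*The curves can be simulated from $U$.* Comparing conditional covariances, we may represent the data as $Y_n=\sum_j\lambda_jy_{jn}\xi_j$. Put $\boldsymbol\lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $F=UB\boldsymbol\lambda\Xi$. After integrating out the $\zeta_j$, the curves are conditionally centered Gaussian with covariance $G\otimes K_0$, where

$$G=FF^\top+\sum_{j>N}\lambda_j^2y_jy_j^\top .$$

They can therefore be simulated from $G$ alone. Given $(\mathcal S,\mathbf X)$, the two summands are independent and $FF^\top$ has a density on the symmetric matrices. Translation is continuous in $L^1$. So $(\mathcal S,\mathbf X,G)$ converges to $(\mathcal S,\mathbf X,FF^\top)$ in total variation as $\iota\to0$.

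Finally, fix $B$, let $B_0$ be its diagonal part, and write

$$B\boldsymbol\lambda\Xi=(B_0\boldsymbol\lambda)\,(\boldsymbol\lambda^{-1}B_0^{-1}B\boldsymbol\lambda)\,\Xi .$$

Since $\lambda_j/\lambda_a\le e^{-M}$ for $a<j\le N$, the middle factor tends to $\mathrm{Id}$ uniformly in $\upsilon$. It can be absorbed into $\Xi$ at vanishing cost in total variation. The laws of $B_0\boldsymbol\lambda$ and $\boldsymbol\lambda$ differ by at most $\sum_a|\log B_{aa}|/M$.

By dominated convergence, replacing $F$ with $U\boldsymbol\lambda\Xi$ changes the law of $(\mathcal S,\mathbf X,F)$ by an amount that vanishes as $M\to\infty$. The matrix $U\boldsymbol\lambda\Xi$ can be generated from $U$. ∎

Let $U_a$ be the columns of $U$, and let $\Pi_a$ be the projection onto $\mathcal V_a=\operatorname{span}(U_a,\dots,U_N)$. Given the earlier columns, $U_a$ is the direction of $\Pi_ay_a$. On the unit sphere of $\mathbb R^k$, the direction of a $\mathcal N(0,\Sigma)$ vector has density $(\det\Sigma)^{-1/2}(v^\top\Sigma^{-1}v)^{-k/2}$ (Tyler, 1987). By Cramer's rule, the density of $U$ with respect to Haar measure is therefore $p_{\Delta_{\mathcal S}}$, where

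$$p_\Delta(U)=\prod_{a<N}\frac{\det(\Sigma_a|_{\mathcal V_a})^{(N-a)/2}}{\det(\Sigma_a|_{\mathcal V_{a+1}})^{(N-a+1)/2}},\qquad\Sigma_a=\mathrm{Id}+\eta_a\Delta .$$

Here a vertical bar denotes compression to a subspace. Put

$$A_U=\sum_a\psi_aU_aU_a^\top,\qquad T(x)=x^\top A_Ux,\qquad \mu_0=\mathcal N(0,\mathrm{Id}).$$

**Lemma 6.** *Let Assumption 2 hold and let $\Psi\asymp s\sqrt L$. There is a sequence $u$ with $L\ll u\ll N^{1/3}$ that has the following property. For every $U$ and every symmetric $\Delta$ with $\|\Delta\|_{op}\le10\sqrt{N/s}$, there are a number $c(U,\Delta)$ and a set $\mathcal G=\mathcal G(U,\Delta)$ with $\mu_0(\mathcal G^c)\le e^{-u/2}$, on which*

$$\Lambda(x):=\log\frac{p_{\Delta+xx^\top/s}(U)}{p_\Delta(U)}=c(U,\Delta)+\frac{T(x)}{2s}+o(L).$$

*The remainder is uniform in $U$, $\Delta$ and $x\in\mathcal G$.*

*Proof.* Lemma 2(c) gives $N^2|\eta|^2=O(s^2L)$ and $N\gtrsim s^{2/3}\gg L^3$.

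Let $Q_a$ and $Q_a'$ be the inverses of $\Sigma_a|_{\mathcal V_a}$ and $\Sigma_a|_{\mathcal V_{a+1}}$, extended by zero. Block inversion gives $Q_a-Q_a'=v_av_a^\top$, where $v_a=Q_aU_a/(U_a^\top Q_aU_a)^{1/2}$. Put

$$\alpha_a=\frac{\eta_a}s\,x^\top Q_a'x,\qquad\bar\alpha_a=\frac{\eta_a}s\operatorname{tr}Q_a',\qquad z_a=\frac{\eta_a}s\,(v_a^\top x)^2 .$$

The matrix determinant lemma gives

$$2\Lambda(x)=\sum_{a<N}\Big\{(N-a)\log\Big(1+\frac{z_a}{1+\alpha_a}\Big)-\log(1+\alpha_a)\Big\}.$$

By Lemma 1, outside a set of measure $O(Ne^{-u})$ we have $z_a\lesssim\eta_au/s$ and $|\alpha_a-\bar\alpha_a|\lesssim\eta_a\sqrt{Nu}/s$ for all $a$. Expanding around $z_a=0$ and $\alpha_a=\bar\alpha_a$ shows that $2\Lambda(x)$ is a constant plus $x^\top\tilde Ax/s$, where

$$\tilde A=\sum_{a<N}\frac{\eta_a}{1+\bar\alpha_a}\big\{(N-a)v_av_a^\top-Q_a'\big\}.$$

The error of this expansion is at most

$$\sum_a\big\{Nz_a^2+Nz_a|\alpha_a-\bar\alpha_a|+(\alpha_a-\bar\alpha_a)^2\big\}\lesssim\frac{N^2|\eta|^2}{s^2}\sqrt{\frac{u^3}N}=o(L).$$

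We now compare $\tilde A$ with $A_U=\sum_{a<N}\eta_a\{(N-a)U_aU_a^\top-\Pi_{a+1}\}$. In the basis $U$,

$$Q_aU_a=\sum_{k\ge0}(-\eta_a)^k(\Pi_a\Delta)^kU_a .$$

Let $M_k$ be the matrix with columns $(\Pi_a\Delta)^kU_a$. Then $M_k$ is the lower triangular part of $\Delta M_{k-1}$. Triangular truncation increases the operator norm by a factor $O(\log N)$ (Kwapień and Pełczyński, 1970), and $\|\Delta\|_{op}\log N\to0$. Summing the series shows that the matrix with columns $v_a-U_a$ has operator norm $o(1)$.

Since $\bar\alpha_a=o(1)$, the rank-one terms contribute $o(N)$ to $\|\tilde A-A_U\|_{op}$ and $o(N|\eta|)$ to $\|\tilde A-A_U\|_F$. The remaining terms have operator norm $o(H_{N-1})$, and hence Frobenius norm $o(\sqrt NH_{N-1})=o(N|\eta|)$. Thus

$$\|\tilde A-A_U\|_{op}=o(s),\qquad\|\tilde A-A_U\|_F=o(s\sqrt L).$$

Let $u/L\to\infty$ slowly enough. Lemma 1 then shows that $x^\top(\tilde A-A_U)x$ is within $o(sL)$ of its mean outside a set of measure $2e^{-u}$. ∎

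### Proof of Theorems 1 and 2

**Parts 1 and 3.** By Lemma 4, it suffices to treat fixed coefficients satisfying Assumption 3. Since $\Psi\ge\Psi^\star$, we have $m\ge2\Psi\sqrt L\ge4sL\gg NL$. In particular, $\tau=2\Psi\sqrt L+o(m)$. By (1), it remains to show that every significant predictor is selected.

Fix $i\in\mathcal S$ and a small $\varepsilon_1>0$. Put $x=X_i$, $\beta=\beta_i^\star$ and $u=3\log s$. The curves $Z_n=Y_n-x_n\beta$ are independent of $x$. They are i.i.d. $\mathcal N(0,\Gamma_i)$ in part 1 and $\Gamma_i$-subgaussian in part 3. Their Gram matrix is almost surely invertible, because $s-1\ge N$ and the coefficients are linearly independent. Let $P_l^0$ denote their hat matrices, with $P_0^0=0$.

**Step 1: Removing one predictor.** The quadratic form of $W-\mathbf Z\mathbf Z^*$ vanishes on $x^\perp$. By interlacing, $\mathrm{df}_W\le\mathrm{df}_{\mathbf Z\mathbf Z^*}+1$. For $l\ge2$ it follows that $\kappa_l(W)\le t:=\kappa_{l-1}(\mathbf Z\mathbf Z^*)$, and hence

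$$x^\top(\mathrm{Id}-P_l)x\le\min_f\big\{|x-\mathbf Yf|^2+t\|f\|^2\big\}.$$

Let $R=(\mathbf Z^*\mathbf Z+t)^{-1}$ and

$$q_1=x^\top(\mathrm{Id}-P_{l-1}^0)x,\qquad q_2=\langle\beta,R\mathbf Z^*x\rangle,\qquad q_3=\langle\beta,R\beta\rangle .$$

Restrict the minimum to $\langle\beta,f\rangle=y\in[0,1]$. Then $x-\mathbf Yf=(1-y)x-\mathbf Zf$, and completing the square gives the restricted minimum

$$(1-y)^2q_1+\{y-(1-y)q_2\}^2/q_3 .$$

Given $\mathbf Z$, the variable $q_2$ is centered Gaussian with variance at most $q_3$. So $q_2^2\le2uq_3$ with probability $1-O(s^{-3})$. On this event, for every $y\in[0,1]$,

$$g_l:=x^\top(P_l-P_{l-1}^0)x\ge y(2-y)q_1-\big(y/\sqrt{q_3}+\sqrt{2u}\big)^2 .\tag{2}$$

Taking $y=0$ gives $g_l\ge-2u$. This also holds for $l=1$, where $g_1\ge0$.

**Step 2: The drift.** Call $l$ *relevant* if $H_l\ge2\log^2s$ and $l\le(1-\varepsilon_1)N$. For such $l$ we have $u\ll l$, and the integer $d$ of Lemma 3 satisfies $H_d\ge(d/l)H_l=(1-o(1))H_l$. In the Gaussian case, Lemmas 1 and 3 and Assumption 3 give

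$$q_1\ge(1-o(1))(N-l),\qquad q_3\ge\frac{(1-o(1))H_l}{s(N-l)}$$

with probability $1-O(s^{-3})$. Taking $y=H_l/s=o(1)$ in (2) yields

$$g_l\ge(1-o(1))D_l/s-3\sqrt{uD_l/s}-2u .$$

By Lemma 2 and Cauchy–Schwarz,

$$\sum_lw_l\big(3\sqrt{uD_l/s}+2u\big)\le3\sqrt{2Num}+4Nu=o(m).$$

The indices with $H_l<2\log^2s$ contribute at most $4N^2\log^2s/s=o(m)$ to $\sum_lw_lD_l/s=m$. Lemma 2(d) controls the indices with $l>(1-\varepsilon_1)N$. Therefore, with probability $1-O(s^{-2})$,

$$\sum_lw_lg_l\ge(1-324\varepsilon_1^2-o(1))\,m .\tag{3}$$

**Step 3: The fluctuation.** We have $T_i=x^\top A^0x+\sum_lw_lg_l$, where $A^0=\sum_lw_l(P_{l-1}^0-l/N)$ is independent of $x$. Each $P_l^0-P_{l-1}^0$ is nonnegative with trace one. Lemma 2 therefore gives

$$\operatorname{tr}A^0\ge-2N,\qquad\|A^0\|_{op}\le2N,\qquad\|A^0\|_F\le\Psi+2N .$$

Apply Lemma 1 at level $\log s+\log\log s$ and take a union bound over $i$. With probability tending to one,

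$$\min_{i\in\mathcal S}T_i-\tau\ge(1-324\varepsilon_1^2-o(1))m-2\Psi\big(\sqrt L+\sqrt{\log s}\big)=\Big(1-324\varepsilon_1^2-\frac{\Psi^\star}\Psi-o(1)\Big)m .$$

This is positive for small $\varepsilon_1$, which proves part 1.

For part 3, use the subgaussian case of Lemma 3 and take $y=\varepsilon_1H_l/s$ in (2). The right side of (3) is then multiplied by $\varepsilon_1$. Choosing $\varepsilon_1=1/36$ proves the claim.

**Part 2.** By Lemma 4, it suffices to prove this part of Theorem 1.

Moving $\eta$ along the segment towards $(1,\dots,1)$ shrinks $\mathcal C(\eta)$. Once $\eta\equiv1$, increasing $N$ shrinks the class further and supplies more data. We may therefore assume that

$$\Psi=(1-\varepsilon+o(1))\Psi^\star .$$

If $N$ was increased, it is now of order $(s^2L)^{1/3}$, so Assumption 2 still holds.

By Lemma 5 we may work in the flag experiment. There the optimal selector maximizes $p_{\Delta_{\mathcal T}}(U)$ over sets $\mathcal T$ of size $s$. We show that, with probability tending to one, exchanging one member of $\mathcal S$ for a null predictor strictly increases this likelihood.

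Write $\Lambda_i$ and $\mathcal G_i$ for the objects of Lemma 6 with $\Delta=\Delta_{\mathcal S\setminus i}$. Set $\mathcal G_i=\emptyset$ if the norm condition of that lemma fails.

**Step 1: The expansion applies to the observed columns.** By the standard singular value bounds for Gaussian matrices, $\|\Delta_{\mathcal S\setminus i}\|_{op}\le10\sqrt{N/s}$ and $|X_i|^2\le2N$, except with probability $O(e^{-cN})$.

On this event, compare the conditional law of $y_1,\dots,y_N$ with the law in which $\Delta_{\mathcal S}$ is replaced by $\Delta_{\mathcal S\setminus i}$. The likelihood ratio has second moment $\prod_{j\le N}(1-a_j^2)^{-1/2}$, where $0\le a_j\le4\eta_jN/s$. By Lemma 2(c), this is $e^{O(L)}$.

Under the second law, $X_i$ is independent of $(U,\Delta_{\mathcal S\setminus i})$. Cauchy–Schwarz and Lemma 6 therefore give $P(X_i\notin\mathcal G_i)\le e^{-u/5}$. The null columns are independent of $(U,\mathbf X_{\mathcal S})$. So, with probability tending to one,

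$$X_i\in\mathcal G_i\ \text{ and }\ X_k\in\mathcal G_i\qquad\text{for all }i\in\mathcal S,\ k\notin\mathcal S.\tag{4}$$

**Step 2: Some null predictor has a large score.** Put $\varepsilon'=\varepsilon/4$. Given $U$, the scores $T(X_k)$, $k\notin\mathcal S$, are i.i.d., and there are at least $I/2$ of them. Since $\|A_U\|_{op}\sqrt L\le N\sqrt L\ll\Psi$, the second part of Lemma 1 applies. With probability tending to one,

$$\max_{k\notin\mathcal S}T(X_k)\ge2(1-\varepsilon')\Psi\sqrt L .\tag{5}$$

**Step 3: Some significant predictor has a small score.** Let

$$t_*=m-2\Psi\big(\sqrt{\log s}-\varepsilon'\sqrt L\big).$$

Given $U$ and the other columns, $X_i$ has law $\nu_i\propto e^{\Lambda_i}\mu_0$. Call this conditioning *regular* if $\nu_i(\mathcal G_i)\ge1/2$. By Step 1 and Markov's inequality, it fails to be regular with probability at most $2e^{-u/5}$.

Let $\mu_1\propto e^{T/(2s)}\mu_0$. This is the Gaussian law with covariance $(\mathrm{Id}-A_U/s)^{-1}$. Under $\mu_1$, $T$ is a sum of independent $\chi_1^2$ variables with weights $\psi_a/(1-\psi_a/s)$. These weights have sum $(1+o(1))m$, Euclidean norm $(1+o(1))\Psi$ and maximum modulus $O(N)$.

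The density $d\mu_1/d\mu_0$ has second moment $e^{O(L)}$, so $\mu_1(\mathcal G_i^c)\le e^{-u/5}$. By Lemma 6, the densities of $\nu_i(\cdot\mid\mathcal G_i)$ and $\mu_1(\cdot\mid\mathcal G_i)$ agree up to a factor $e^{o(L)}$. We claim that, under a regular conditioning,

$$\nu_i(T\le t_*)\ge s^{-1+\varepsilon'}.\tag{6}$$

There are two cases.

- Suppose $\log s\le\varepsilon'^2L/4$. Then $t_*\ge m+\varepsilon'\Psi\sqrt L$, and Lemma 1 gives $\mu_1(T>t_*)\le e^{-cL}$. Hence $\nu_i(T\le t_*)\ge1/4$.
- Suppose $\log s>\varepsilon'^2L/4$. Then $e^{o(L)}=s^{o(1)}$ and $t_*\ge m-2(1-\varepsilon')\Psi\sqrt{\log s}$. Lemma 1 gives $\mu_1(T\le t_*)\ge s^{-(1-\varepsilon')^2-o(1)}$, which implies (6).

The significant columns are dependent given $U$. To handle this, resample them one after another, each from its conditional law given $U$ and the current values of the others. Every step preserves the joint law, so all $s$ steps are regular with probability $1-o(1)$. At a regular step, (6) applies conditionally on the past. Later steps do not change the score of a column already drawn. Consequently,

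$$P\Big\{\min_{i\in\mathcal S}T(X_i)>t_*\Big\}\le\big(1-s^{-1+\varepsilon'}\big)^s+o(1)\to0 .\tag{7}$$

**Step 4: The exchange.** By (5) and (7), with probability tending to one there are $i\in\mathcal S$ and $k\notin\mathcal S$ with

$$T(X_k)-T(X_i)\ge\frac{\Psi(\Psi^\star-\Psi)}s-4\varepsilon'\Psi\sqrt L\ge(\varepsilon-o(1))\Psi\sqrt L\asymp sL .$$

By (4) and Lemma 6, $\Lambda_i(X_k)>\Lambda_i(X_i)$. Thus $(\mathcal S\setminus\{i\})\cup\{k\}$ has strictly larger likelihood than $\mathcal S$, and the optimal selector fails. ∎

### Proof of Corollary 1

If $I_0K\succeq h\Gamma$, then $H_{K,C}(l)\ge hl$. Part 1 of Theorem 1 therefore applies with $\eta\equiv h$.

For this profile, the proof of part 2 uses Lemma 5 only with a constant profile $h'\ge h$. The corresponding prior has $I_0K=h'\Gamma$, so it is supported on the stated class. Solving $h^2N^3/3=(\Psi^\star)^2$ gives $N^\star$. ∎

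### Proof of Theorem 3

Put $d=s^{1/g}$, $\gamma_j=s\theta_j+\sigma_j$ and $h_j=s\theta_j/\gamma_j\asymp\min\{1,(d/j)^g\}$. Uniformly in $s$ and $l$,

$$\gamma_j\lesssim\gamma_l\ \ (j\ge l),\qquad\gamma_j\asymp\gamma_l\ \ (l\le j\le3l),\qquad\sum_{j>l/2}\gamma_j\lesssim l\gamma_l .\tag{8}$$

**Part 1.** Since $\mathrm{df}_\Gamma(t)\le l/2+\sum_{j>l/2}\gamma_j/t$, (8) gives $\kappa_l(\Gamma)\lesssim\gamma_l$. Hence

$$H_{K,C}(l)\gtrsim\sum_{j\le l}h_j\gtrsim\min(l,d).$$

Let $k$ be the largest power of two not exceeding $\min(d,N-1)$. Then $(K,C)\in\mathcal C(c\eta^{(k)})$ for a constant $c>0$. By Lemma 2(c), this profile has $\Psi\gtrsim N\sqrt{\min(N,d)}$. For $c_1$ large, this exceeds any prescribed multiple of $\Psi^\star$.

FIRS is unchanged by rescaling the profile. By Theorem 1, the member $\eta^{(k)}$ of the scan selects all of $\mathcal S$ with probability tending to one. By (1), no member selects a null predictor, again with probability tending to one.

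**Part 2.** We may take $N=\lfloor c_0N^\circ\rfloor$ with $c_0\le1$. Put $r=N/s$ and $J=r^2\min(N,d)$, so that $J\le c_0^2L$.

Reveal all but one member $k$ of $\mathcal S$, and let $\Delta$ be formed from the revealed columns. Condition on a design with $\|\Delta\|_{op}\le1/2$ and $\max_i|X_i|^2\le2N$. Such designs have probability tending to one. In the common eigenbasis, $W=\sum_j\gamma_jy_jy_j^\top$ with independent

$$y_j\sim\mathcal N\big(0,\ \mathrm{Id}+h_j(\Delta+X_kX_k^\top/s)\big).$$

Call this law $\mathbb P_k$, and let $\mathbb P_0$ be the law without the rank-one term. It suffices to prove that, for every measurable set $E$,

$$\mathbb P_k(W\in E)\le0.4+e^{O(1+J)}\,\mathbb P_0(W\in E),\tag{9}$$

with constants independent of $c_0$. Indeed, averaging (9) over the $I-s+1$ disjoint decision regions bounds the recovery probability by $0.4+o(1)$ when $c_0$ is small.

The two laws of $y_j$ have Kullback–Leibler divergence $O(h_j^2r^2)$. The expected positive part of a log likelihood ratio is at most the divergence plus one. If $d\le N$, then $g>1$ and $\sum_jh_j^2\lesssim d$, so Markov's inequality gives (9).

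Suppose now that $d>N$, so that $J=Nr^2$. We transfer the perturbation of the coordinates $j>3N$ into the block $N<j\le3N$ without changing $W$.

**Step 1: The tail.** For $j>3N$, write $y_j=(\mathrm{Id}+E_j)y_j^0$. Here $y_j^0$ has its $\mathbb P_0$ law, and $E_j$ is deterministic, of rank one and of norm $O(r)$. Put

$$B=\gamma_N^{-1}\sum_{j>3N}\gamma_j\big(y_jy_j^\top-y_j^0y_j^{0\top}\big).$$

The matrices in parentheses are independent. Each has a mean of Frobenius norm $O(r)$ and expected squared Frobenius norm $O(Nr^2)$. By (8), $\|B\|_F=O_P(Nr)$.

**Step 2: The transfer.** Let $Z$ be the $N\times2N$ matrix with columns $(\gamma_j/\gamma_N)^{1/2}y_j$, $N<j\le3N$, and let $M=ZZ^\top$. Write $\varphi_k,\varphi_0$ for the densities of $Z$ under the two laws, and $\Omega_k,\Omega_0$ for its precision operators. Both operators are bounded above and below by constants. By the usual net argument, with probability tending to one all singular values of $Z$ are of order $\sqrt N$ and $\|\Omega_0Z\|_{op}=O(\sqrt N)$.

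On this event, and given a tail with $\|B\|_F=O(Nr)$, define

$$\Phi(Z)=(\mathrm{Id}+BM^{-1})^{1/2}Z .$$

Then $\Phi(Z)\Phi(Z)^\top=M+B$, so $\Phi$ is injective. Replacing $Z$ by $\Phi(Z)$ and the tail by $(y_j^0)$ leaves $W$ unchanged.

In polar coordinates $Z=M^{1/2}O$, Lebesgue measure is proportional to $(\det M)^{(N-1)/2}\,dM\,dO$. The map $\Phi$ translates $M$ and rotates $O$. Its Jacobian is therefore $\det(\mathrm{Id}+BM^{-1})^{(N-1)/2}$.

**Step 3: The cost.** Let $V=BM^{-1}Z/2$. Then $\|V\|_F^2=O(J)$ and $\operatorname{div}V=\frac{N-1}2\operatorname{tr}(BM^{-1})$. The remainder $\Phi(Z)-Z-V$ has nuclear norm $O(r^2\sqrt N)$. Hence

$$\log\frac{\varphi_0(Z)}{\varphi_0(\Phi(Z))\operatorname{Jac}\Phi(Z)}=\langle V,\Omega_0Z\rangle-\operatorname{div}V+O(J).\tag{10}$$

On each column, $\Omega_0-\Omega_k$ has rank one and norm $O(r)$. Replacing $\Omega_0$ by $\Omega_k$ in (10) therefore costs $O_P(J)$.

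Gaussian integration by parts gives

$$\mathrm E_k\big(\langle V,\Omega_kZ\rangle-\operatorname{div}V\big)^2\le\mathrm E_k\langle V,\Omega_kV\rangle+\mathrm E_k\|\nabla V\|_F^2 .$$

We apply this after multiplying $V$ by a Lipschitz function of $\sigma_{\min}(Z)/\sqrt N$ that vanishes near zero and equals one on the event of Step 2. Where this cutoff is nonzero, $\nabla V$ is left multiplication by $B$ composed with an operator of norm $O(1/N)$. Thus $\|\nabla V\|_F^2\lesssim\|B\|_F^2/N=O(J)$. The derivative of the cutoff adds $O(J/N)$. It follows that (10) is $O_P(1+J)$.

The log likelihood ratio of $y_1,\dots,y_{3N}$ is also $O_P(1+J)$. So there is an event of $\mathbb P_k$-probability at least $0.6$ on which the transformed sequence has density at most $e^{O(1+J)}$ with respect to $\mathbb P_0$. The transformed sequence has the same Gram matrix $W$, which proves (9). ∎
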